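# Tight Additive Error for Private Clustering with Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Shechner, Sheffet and Stemmer for privately clustering $\phi$-separated instances can be improved. The best known additive error for these instances is $\tilde O(k\sqrt d/\varepsilon)$, as for arbitrary instances, and it has been claimed to be optimal. We show that for $\phi\le1/2$ the optimal additive error is

$$\tilde\Theta\Big(\frac{k+\phi\sqrt{kd}}{\varepsilon}\Big)\ \text{ for $k$-means},\qquad \tilde\Theta\Big(\frac{k+\phi\sqrt{d}}{\varepsilon}\Big)\ \text{ for $k$-median}.$$

Our lower bound holds even for algorithms that output exponentially many centers. The matching algorithm runs in polynomial time and keeps the approximation ratios $1+O(\phi^2)$ and $1+O(\phi)$. We also show that in the local model the ratio $1+O(\phi^2)$ is nearly the best possible: ratio $1+c\phi^2/\log^3n$ forces additive error $\Omega(\phi^4n/\log^4n)$, with any amount of interaction.

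## 1 Introduction

Every differentially private clustering algorithm has an additive error on top of its multiplicative error. Shechner, Sheffet and Stemmer [1, 2] showed that input stability nearly removes the multiplicative error. Their method runs a worst-case private algorithm and then takes one noisy Lloyd step, so it inherits the worst-case additive error. We determine how much of that error is necessary on stable inputs, and we give a limit on the multiplicative error in the local model.

### 1.1 Our Setting

The input $X$ consists of $n$ points in the unit ball $\mathbb B\subset\mathbb R^d$, and $k\ge2$. For a set of centers $C$, let

$$\mathrm{cost}_X(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p,$$

where $p=2$ for $k$-means and $p=1$ for $k$-median. Let $\mathrm{OPT}_k(X)$ be the least cost of $k$ centers, abbreviated $\mathrm{OPT}$. An output $C$ is a *$(w,t)$-approximation* if $\mathrm{cost}_X(C)\le w\cdot\mathrm{OPT}+t$.

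An algorithm is *$(\varepsilon,\delta)$-differentially private* if replacing one input point changes the probability of any event from $q$ to at most $e^\varepsilon q+\delta$. We assume $\varepsilon\le1$ throughout.

**Definition 1.1** (Ostrovsky et al. [3]). For $\phi\in(0,1]$, the instance $X$ is *$\phi$-separated* if $\mathrm{OPT}_k(X)\le\phi^p\,\mathrm{OPT}_{k-1}(X)$. We write $\gamma=\phi^{-p}-1$.

For separated $k$-means, the state of the art is a $(1+O(\phi^2),\tilde O(k\sqrt d/\varepsilon))$-approximation; see [10, Fact 1.15]. Peter, Tsfadia and Ullman [10] proved that additive error $\tilde\Omega(k\sqrt d)$ is necessary on general instances at any constant ratio. They also remark that their bound matches the upper bounds for well-separated instances.

**Question 1.2.** Does stability help with the additive error? And how close to optimal is the ratio $1+O(\phi^2)$?

### 1.2 Our Contribution and Organization

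The answer to the first question is given by the quantity

$$\Delta(\phi,w)=\frac k\varepsilon\left(1+\frac{\sqrt d}{(w+\gamma k)^{1/p}}\right).$$

**Theorem 1.3** (informal). Let $d\gtrsim\log k$, $\delta\le\varepsilon/\sqrt d$ and $n\ge\Delta(\phi,w)$. Every private algorithm with ratio $w$ on $\phi$-separated instances has additive error $\Omega(\Delta(\phi,w))$, even if it may output $e^{cd}$ centers.

**Theorem 1.4** (informal). A single polynomial-time private algorithm, which is not told $\phi$ or $w$, returns a $(w,\tilde O(\Delta(\phi,w)))$-approximation on $\phi$-separated instances for every $w\ge1+O(\phi^p)$. Without a limit on running time, the same additive error is achievable for every constant $w>1$.

For $\phi\le1/2$ and $w\le k/\phi^p$ we have $\Delta(\phi,w)=\Theta((k+\phi k^{1-1/p}\sqrt d)/\varepsilon)$. This gives the following comparison, with logarithmic factors omitted.

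| Objective | Ratio | Additive error in [1] | Best previous | This work (tight) |
|---|---|---|---|---|
| $k$-means | $1+O(\phi^2)$ | $k^{1.01}d^{0.51}/\varepsilon^{1.01}+k^{1.5}/\varepsilon$ | $k\sqrt d/\varepsilon$ | $(k+\phi\sqrt{kd})/\varepsilon$ |
| $k$-median | $1+O(\phi)$ | $k^{1.01}d^{0.51}/\varepsilon^{1.01}+k^{1.5}/\varepsilon$ | $k\sqrt d/\varepsilon$ | $(k+\phi\sqrt d)/\varepsilon$ |

Separated instances are therefore polynomially easier than general ones, and the remark in [10] does not hold. The formal theorems of [10] are unaffected.

The reason is that separation is much stronger than having $k$ visibly distinct clusters. If $k$ equal clusters have radius a constant fraction of their distance, then merging two of them raises the cost by a factor of only $1+O(1/k)$. In a $\phi$-separated instance, the $p$-th powers of all the cluster radii *sum* to $O(\phi^p)$. Privately locating a cluster of radius $r$ costs about $(1+r\sqrt d)/\varepsilon$, and summing this over the clusters gives the bounds above.

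For the second question we turn to the local model, where [1, Corollary 6.6] achieves ratio $1+O(\phi^2)$ with additive error $\tilde O(k\sqrt d\,n^{0.51}/\varepsilon)$.

**Theorem 1.5** (informal). Let $k=2$, $d=\Theta(\log n)$ and $\phi\ge n^{-1/10}$. No locally private protocol returns a $(1+c\phi^2/\log^3n,\ c\phi^4n/\log^4n)$-approximation for $k$-means on all $\phi$-separated instances.

So the $\phi^2$ term cannot be reduced by more than a factor $O(\log^3n)$ without a polynomially larger additive error.

Sections 2 and 3 cover earlier work and preliminaries. Sections 4, 5 and 6 prove Theorems 1.3, 1.4 and 1.5.

## 2 Related Literature

### 2.1 Prior work on private clustering

Private clustering of separated instances began with Nissim, Raskhodnikova and Smith [4] and continued in [5, 2, 6]. For general instances, a constant ratio with additive error $\tilde O(k\sqrt d/\varepsilon)$ is known [7, 9]. Ghazi, Kumar and Manurangsi [8] approach the best non-private ratio, with a larger dependence on $k$.

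Chaturvedi, Nguyen and Xu [7] prove an $\Omega(k/\varepsilon)$ lower bound on instances of cost zero. The closest result to Theorem 1.3 is the bound $\tilde\Omega(k\sqrt{d/w})$ of [10] for general $k$-means instances, which has a version for other $p$. A related bound for averaging is in [11]. Our proof builds on their use of clusters of small radius at unknown locations. It establishes separation of the hard instances, loses no logarithmic factor, and allows long lists of centers.

In the local model, Stemmer [12] proved an $\Omega(\sqrt n)$ lower bound on the additive error. Chang et al. [13] come within any constant factor $1+\alpha$ of the non-private ratio, with additive error $\tilde O(k^{O_\alpha(1)}\sqrt{nd}/\varepsilon)$. Theorem 1.5 shows that this cannot extend to polylogarithmically small $\alpha$, even on separated inputs.

### 2.2 Other related work

Our algorithm combines several known ideas:

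- averaging with noise proportional to the diameter, as in FriendlyCore [14];
- finding candidate centers by locality-sensitive hashing [15, 16];
- clustering a random projection and lifting the partition [17, 8];
- the final Lloyd step of [1, 3].

A private geometric median whose error adapts to the radius appears in [18]. Lemma 5.1 is related to the observation of Awasthi, Blum and Sheffet [19] that stable instances have few expensive clusters.

Section 4 uses fingerprinting [21] in its integration-by-parts form [22]. Section 6 uses a hidden Gaussian direction, as in statistical query lower bounds [23]. The link between such bounds and local privacy goes back to [24], and the product structure of interactive transcripts is used in a similar way in [25, 26].

## 3 Preliminaries

Let $\mathcal B(x,r)$ denote the closed ball of radius $r$ around $x$. Projecting a center onto $\mathbb B$ never increases the cost, so all centers lie in $\mathbb B$.

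For a multiset $Y$ of $m\ge1$ points, $\mu(Y)$ is an optimal single center. The *radius* of $Y$ is $r(Y)=(\mathrm{OPT}_1(Y)/m)^{1/p}\le1$, and $r(\emptyset)=0$. The *cost of a partition* $Y_1,\dots,Y_k$ of $X$ is $\sum_j\mathrm{OPT}_1(Y_j)$.

**Lemma 3.1.** Let $\mu=\mu(Y)$ and $m=|Y|$.

(a) For every $z$, $\mathrm{cost}_Y(z)\le\mathrm{OPT}_1(Y)+m\|z-\mu\|^p$, with equality if $p=2$.

(b) For every set $C$, $m\cdot\mathrm{dist}(\mu,C)^p\le2\,\mathrm{OPT}_1(Y)+2\,\mathrm{cost}_Y(C)$.

(c) For $t\ge1$, at most $m/t$ points of $Y$ lie outside $\mathcal B(\mu,t\,r(Y))$.

*Proof.* Part (a) is the triangle inequality for $p=1$ and the bias-variance identity for $p=2$. For (b), sum $\mathrm{dist}(\mu,C)^p\le2\|x-\mu\|^p+2\,\mathrm{dist}(x,C)^p$ over $x\in Y$. Part (c) is Markov's inequality. ∎

### 3.1 Clustering under stability assumptions

Fix optimal centers $c_1,\dots,c_k$ with clusters $X_1,\dots,X_k$. Write $n_i=|X_i|$, $r_i=r(X_i)$ and $D_i=\min_{j\ne i}\|c_i-c_j\|\le2$.

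**Lemma 3.2** ([3, 19]). If $X$ is $\phi$-separated, then $n_iD_i^p\ge\gamma\,\mathrm{OPT}$ for every $i$.

*Proof.* Reassign $X_i$ to the center nearest to $c_i$. By Lemma 3.1(a), $(1+\gamma)\mathrm{OPT}\le\mathrm{OPT}_{k-1}(X)\le\mathrm{OPT}+n_iD_i^p$. ∎

### 3.2 Preliminaries from differential privacy

We use basic composition, group privacy, and the Laplace, Gaussian and exponential mechanisms [27]. Set

$$H=\sqrt d/\varepsilon .$$

"W.h.p." means with probability at least $1-\beta$. The symbol $L$ denotes a factor polylogarithmic in $nkd/(\varepsilon\delta\beta)$, which may grow between occurrences, and $\tilde O$ hides such factors. A union bound over polynomially many events only changes $L$. Given $N$ public candidate solutions, the exponential mechanism w.h.p. picks one whose cost is within $O(\log(N/\beta)/\varepsilon)$ of the best.

**Theorem 3.3** (Bassily, Smith and Thakurta [20]; see [1, Theorem 5.1]). Let $\mathcal C\subset\mathbb R^d$ be closed and convex, with diameter $D$. Suppose each of $n$ records defines a convex $O(1)$-Lipschitz loss on $\mathcal C$. A polynomial-time $(\varepsilon,\delta)$-private algorithm w.h.p. minimizes the total loss over $\mathcal C$ up to an additive $LHD$.

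To run this algorithm on a subset of $X$, we give the other records zero loss. It is then private under adding a point to the subset or removing one.

**Theorem 3.4** ([7, Theorem 1.1]). For points in a ball of constant radius in $\mathbb R^q$, a polynomial-time $(\varepsilon,\delta)$-private algorithm returns an $(O(1),t)$-approximation for $k$-means, where

$$t=O\big(k\log^2n\log(1/\delta)/\varepsilon+k\sqrt{q\log(1/\delta)}/\varepsilon\big).$$

Its failure probability is polynomially small in $n$.

Repeating this algorithm and selecting with the exponential mechanism reduces the failure probability to $\beta$, at the price of a factor $L$ in $t$.

## 4 A Lower Bound on the Additive Error

We first show that a private algorithm cannot locate a small cluster, even with many guesses. The proof applies fingerprinting to a soft maximum over the guesses.

**Lemma 4.1.** Let $u,g_1,\dots,g_m\sim\mathcal N(0,I_d)$ be independent, and let $y_j=u+rg_j$. Let $\delta\le\varepsilon/\sqrt d$. Suppose an $(\varepsilon,\delta)$-private algorithm maps $(y_1,\dots,y_m)$ to a list $Z$ of $K\ge2$ vectors in $\mathbb B$, one of which is $0$. Let $M=\mathbb E\max_{z\in Z}\langle z,u\rangle$.

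(a) If $r>0$, then $M\le2\sqrt{\ln K}+4\varepsilon m/r$.

(b) If $r=0$ and $m\le1/\varepsilon$, then $M\le e(\sqrt{2\ln K}+1)$.

*Proof.* (a) Put $\lambda=\sqrt{\ln K}$. Define $f(u,Z)=\sum_{z\in Z}\pi_zz$, where the probabilities $\pi_z$ are proportional to $e^{\lambda\langle z,u\rangle}$. Then $\|f\|\le1$. Since the entropy of $\pi$ is at most $\ln K$,

$$\langle f,u\rangle\ge\max_z\langle z,u\rangle-\frac{\ln K}\lambda .$$

Moreover, $\mathrm{div}_uf=\lambda\big(\sum_z\pi_z\|z\|^2-\|f\|^2\big)\le\lambda$.

Condition on $y_1,\dots,y_m$ and on the algorithm's coins, which fixes $Z$. The conditional law of $u$ is Gaussian. Its log-density has gradient $-u+\sum_j(y_j-u)/r^2=-u+\sum_jg_j/r$. Integration by parts gives

$$\mathbb E\langle f,u\rangle=\mathbb E\,\mathrm{div}_uf+\frac1r\sum_j\mathbb E\langle f,g_j\rangle .$$

It remains to show that $\mathbb E\langle f,g_j\rangle\le4\varepsilon$. Let $Z'$ be the output when $y_j$ is replaced by $0$. Set $T=\langle f(u,Z),g_j\rangle$ and $T'=\langle f(u,Z'),g_j\rangle$. Both are bounded in absolute value by $\|g_j\|$. Condition on $u,g_1,\dots,g_m$, apply privacy to the positive and negative parts of $T$, and average. This gives

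$$\mathbb ET\le\mathbb ET'+2\varepsilon\,\mathbb E|T'|+2\delta\,\mathbb E\|g_j\|.$$

The vector $g_j$ is independent of $(u,Z')$, so $\mathbb ET'=0$ and $\mathbb E|T'|\le1$. Also $\delta\,\mathbb E\|g_j\|\le\varepsilon$. Hence $\mathbb ET\le4\varepsilon$.

(b) Let $Z'$ be the output on the all-zero input. It is independent of $u$, so $\mathbb E\max_{z\in Z'}\langle z,u\rangle\le\sqrt{2\ln K}$. The maximum always lies in $[0,\|u\|]$. Group privacy now gives $M\le e\sqrt{2\ln K}+em\delta\sqrt d$, and $m\delta\sqrt d\le1$. ∎

**Theorem 4.2.** There is an absolute constant $c>0$ such that the following holds for $p\in\{1,2\}$, $\phi\in(0,1]$ and $w\ge1$. Let $2\le k\le K\le e^{cd}$, $\delta\le\varepsilon/\sqrt d$ and $n\ge\Delta(\phi,w)$. Suppose an $(\varepsilon,\delta)$-private algorithm outputs $K$ centers. Suppose that on every $\phi$-separated input of size $n$, their cost is at most $w\,\mathrm{OPT}_k(X)+t$ with probability at least $1/2$. Then $t\ge c\,\Delta(\phi,w)$.

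*Proof.* Let $r_0=(10240(w+\gamma k))^{-1/p}$, which is at most $1/16$. We choose the parameters as follows.

- If $r_0\sqrt d\ge1000$, take $r=r_0$ and $m=\lfloor r_0\sqrt d/(1000\varepsilon)\rfloor$.
- Otherwise take $r=0$ and $m=\lfloor1/\varepsilon\rfloor$.

In both cases $m\ge1$ and $\Omega(\Delta(\phi,w))\le km\le\Delta(\phi,w)\le n$. Assume for contradiction that $t\le km/2048$.

*The instance.* Draw independent standard Gaussian vectors $u_i$ and $g_{ij}$, and let $\mu_i=u_i/(4\sqrt d)$. For $i<k$, group $i$ consists of the $m$ points $(u_i+rg_{ij})/(4\sqrt d)$. Group $k$ consists of $n-(k-1)m\ge m$ copies of $\mu_k$. All points are then projected onto $\mathbb B$.

If $c$ is small enough, the following hold together with probability at least $0.9$.

1. We have $1/5\le\|\mu_i\|\le1$ for all $i$, and $\|\mu_i-\mu_j\|\ge1/4$ for all $i\ne j$.
2. In every group $i$, at least half of the points are within distance $1/32$ of $\mu_i$.
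3. $\mathrm{OPT}_k(X)\le5kmr^p$.

Indeed, item 1 fails with probability $k^2e^{-\Omega(d)}$. For item 2, note that $\Pr[\|g_{ij}\|>2\sqrt d]\le e^{-d/2}$, and apply Markov's inequality within each group. For item 3, the centers $\mu_i$ have cost at most $\sum_{ij}(r\|g_{ij}\|/(4\sqrt d))^p$ when item 1 holds. This sum has expectation at most $kmr^p/4$, so it exceeds $5kmr^p$ with probability at most $0.05$.

Assume items 1–3. Say that $C$ *misses* group $i$ if $\mathrm{dist}(\mu_i,C)\ge1/8$. In that case, adding $\mu_i$ to $C$ lowers the cost of group $i$ by at least

$$\frac m2\big((3/32)^p-(1/32)^p\big)\ge\frac m{256}.\tag{1}$$

*The instance is separated.* By item 1, any $k-1$ centers miss some group. By (1),

$$\mathrm{OPT}_{k-1}(X)-\mathrm{OPT}_k(X)\ge m/256\ge\gamma\cdot5kmr^p\ge\gamma\,\mathrm{OPT}_k(X).$$

So $X$ is $\phi$-separated.

*The algorithm locates many groups.* With overall probability at least $0.45$, items 1–3 hold and the output $C$ has cost at most $5wkmr^p+t\le km/1024$. By (1), it then misses at most $k/4\le(k-1)/2$ groups. If group $i$ is not missed, some $z\in C$ satisfies

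$$\langle z,u_i\rangle\ge4\sqrt d\,\|\mu_i\|\,(\|\mu_i\|-1/8)\ge0.06\sqrt d .$$

Put $Z=C\cup\{0\}$. The maximum over $Z$ is never negative, so some $i<k$ satisfies

$$\mathbb E\max_{z\in Z}\langle z,u_i\rangle\ge0.45\cdot\tfrac12\cdot0.06\sqrt d>0.013\sqrt d .$$

Given the other groups, $Z$ is a private function of the vectors $u_i+rg_{ij}$. Lemma 4.1 bounds the same expectation by $0.004\sqrt d+O(\sqrt{\ln K})$. This is a contradiction when $c$ is small. ∎

## 5 Stability Improves the Additive Error

Write $\Delta_1=\Delta(\phi,1)=k/\varepsilon+kH(1+\gamma k)^{-1/p}$. The following lemma is the source of the improvement. It applies to every approximately optimal partition, however weak the separation.

**Lemma 5.1.** Let $X$ be $\phi$-separated and $v\ge1$. Every partition $Y_1,\dots,Y_k$ of cost at most $v\,\mathrm{OPT}$ satisfies

$$k/\varepsilon+H\sum_jr(Y_j)=O(v\Delta_1).$$

*Proof.* If $\mathrm{OPT}=0$, all the radii vanish. If $\gamma=0$, the bound follows from $r(Y_j)\le1$. Otherwise put $\tau=\gamma\,\mathrm{OPT}/64$, and call a part *large* if it has at least $\tau$ points. The large parts contribute at most $v\,\mathrm{OPT}/\tau=64v/\gamma$ to $\sum_jr(Y_j)^p$.

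Let $t$ be the number of other parts. Lemma 3.2 gives $n_i\ge\gamma\,\mathrm{OPT}/4$ for all $i$, so $n>k\tau$ and $t<k$. The centers of the large parts form a set $C$ of at most $k-t$ points, with $\mathrm{cost}_X(C)\le v\,\mathrm{OPT}+4t\tau$.

The open balls of radius $D_i/2$ around the $c_i$ are disjoint, so at least $t$ of them contain no point of $C$. Apply Lemma 3.1(b) to the corresponding clusters, and use Lemma 3.2:

$$t\gamma\,\mathrm{OPT}/4\le2\,\mathrm{OPT}+2(v\,\mathrm{OPT}+4t\tau)=2(1+v)\mathrm{OPT}+t\gamma\,\mathrm{OPT}/8 .$$

Thus $t\le32v/\gamma$. Every radius is at most $1$, so $\sum_jr(Y_j)^p\le96v/\gamma$. Hölder's inequality gives

$$\sum_jr(Y_j)\le k\min\{1,\,96v/(\gamma k)\}^{1/p}=O\big(vk(1+\gamma k)^{-1/p}\big).\qquad∎$$

### 5.1 Subroutines

Let $q=\lceil\log_2(4n^2)\rceil$, and let $\mathcal R=\{2^j/(nd):0\le j\le\lceil\log_2(16qnd)\rceil\}$ be a set of scales. For each $s\in[0,16q]$, some $R\in\mathcal R$ satisfies $s\le R\le2s+1/(nd)$.

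Most of our steps are *passes*. A pass fixes disjoint cells of $\mathbb B$, using only earlier outputs and independent coins. On the points in each cell, it runs a routine that is $(\varepsilon,\delta)$-private under adding or removing a point. Replacing a point amounts to one removal and one addition, so a pass is $(2\varepsilon,4\delta)$-private. We make only polylogarithmically many passes, and dividing the privacy budget among them only changes $L$.

The first routine is a weighted version of FriendlyCore averaging [14].

**Lemma 5.2.** For every $R>0$ there is a polynomial-time routine $\mathsf{Avg}_R$ that outputs a point of $\mathbb B$ or $\bot$. It is $(\varepsilon,\delta)$-private under adding or removing a point, and it always outputs $\bot$ on the empty set.

Suppose that $|Y|=m\ge L/\varepsilon$, and that $Y_0\subseteq Y$ has diameter at most $R$ and size at least $0.9m$. Then w.h.p. $\mathsf{Avg}_R(Y)$ is within distance $2R+LRH/m$ of every point of $Y_0$.

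*Proof.* Give each $y\in Y$ the weight $\omega(y)=\max\{0,\,2|Y\cap\mathcal B(y,R)|-m\}$. Let $W$ be the total weight and $h=W/m$. Let $\nu$ be the weighted mean, with $\nu=0$ if $W=0$. The routine computes

$$\hat h=h-3-(6/\varepsilon)\ln(2/\delta)+\mathrm{Lap}(6/\varepsilon).$$

If $\hat h\le0$, it outputs $\bot$. Otherwise it outputs the projection onto $\mathbb B$ of $\nu+\mathcal N(0,\sigma^2I)$, where $\sigma=8R\sqrt{2\ln(5/\delta)}/(\varepsilon\hat h)$.

*Privacy.* Let $Y'$ be $Y$ with one point added, and use primes for its quantities. A singleton yields $\bot$ with probability at least $1-\delta$, so assume $m\ge1$. The weights change by at most $2m+1$ in total. Since $W\le m^2$, this gives $|h-h'|\le3$. Hence $\hat h$ is $\varepsilon/2$-private. On either input, $\hat h\le\min\{h,h'\}$ except with probability $\delta/4$.

Fix a value $0<\hat h\le\min\{h,h'\}$. If $\omega(y)>0$, then $\mathcal B(y,R)$ contains at least $(m+1)/2$ points of $Y$. If $\omega'(y')>0$, then $\mathcal B(y',R)$ contains more than $(m+1)/2$ points of $Y'$. So the ball around any point of positive $\omega$-weight meets the ball around any point of positive $\omega$- or $\omega'$-weight. All such points are therefore within $2R$ of $\nu$, and

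$$\|\nu'-\nu\|=\frac1{W'}\Big\|\sum_{y\in Y'}(\omega'(y)-\omega(y))(y-\nu)\Big\|\le\frac{2R(2m+1)}{W'}\le\frac{4R}{\hat h}.$$

For this value of $\hat h$, the Gaussian step is $(\varepsilon/2,\delta/4)$-private. Integrating over $\hat h$ proves privacy.

*Utility.* Each point of $Y_0$ has weight at least $0.8m$. Hence $h\ge0.72m$, and w.h.p. $\hat h\ge m/2$. Every point of positive weight is within $R$ of some point of $Y_0$, so $\nu$ is within $2R$ of all of $Y_0$. The noise has norm at most $LRH/m$ w.h.p. ∎

We will use the following calculation twice. Suppose that $f,\mu\in\mathbb B$ satisfy

$$\|f-\mu\|\le L\big(r+\tfrac1{nd}\big)\big(1+\tfrac Hm\big).\tag{2}$$

If $m\le H$, then, since $H/(nd)\le1/\varepsilon$,

$$m\|f-\mu\|^p\le\min\{4m,\ 2m\|f-\mu\|\}\le L\big(\min\{m,Hr\}+1/\varepsilon\big).\tag{3}$$

The next routine finds a rough center for every optimal cluster, including clusters with far fewer than $H$ points.

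**Lemma 5.3.** A polynomial-time private routine $\mathsf{Candidates}$ outputs a set $F\subset\mathbb B$ of at most $Ln$ points such that w.h.p.

$$\mathrm{cost}_X(F)\le L\Big(\mathrm{OPT}+k/\varepsilon+\sum_i\min\{n_i,Hr_i\}\Big).$$

*Proof.* For each $R\in\mathcal R$, make $\lceil\log_2(2k/\beta)\rceil$ independent passes of the following kind. Hash $x$ to the bucket

$$\big(\lfloor\langle g_l,x\rangle/R+\xi_l\rfloor\big)_{l\le q},$$

with independent $g_l\sim\mathcal N(0,I_d)$ and uniform $\xi_l\in[0,1]$, as in [16]. Run $\mathsf{Avg}_R$ on every bucket. Empty buckets return $\bot$ and need not be visited. The set $F$ consists of the origin and all returned points.

One hash coordinate separates $x$ from $y$ with probability $\mathbb E\min\{1,|\langle g_l,x-y\rangle|/R\}$. This is at most $\|x-y\|/R$, and it is at least $1/2$ when $\|x-y\|>R$.

Clusters with $n_i<4L/\varepsilon$ cost $O(Lk/\varepsilon)$ in total. For any other cluster, choose $R\in\mathcal R$ with $16qr_i\le R\le32qr_i+1/(nd)$, and consider one pass at this scale.

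- At least half of $X_i$ lies within $2r_i$ of $c_i$. Each of these points leaves the bucket of $c_i$ with probability at most $1/8$. So with probability at least $3/4$, that bucket contains at least $n_i/4$ points.
- With probability at least $1-n^22^{-q}\ge3/4$, no two points of $X\cup\{c_i\}$ at distance more than $R$ share a bucket.

W.h.p. both events occur in some pass. Lemma 5.2 then yields $f\in F$ satisfying (2) with $(\mu,r,m)=(c_i,r_i,n_i)$. If $n_i\le H$, we apply (3). If $n_i>H$, then (2) gives $n_i\|f-c_i\|^p\le L(n_ir_i^p+1)$. Summing over the clusters with Lemma 3.1(a) proves the claim. ∎

The third routine computes a center for one part. Its first guarantee has no multiplicative loss.

**Lemma 5.4.** Let $F\subset\mathbb B$ be a nonempty public set of at most $Ln$ points. There is a polynomial-time routine $\mathsf{Center}(Y,F)$, private under adding or removing a point, whose output $b$ w.h.p. satisfies both

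$$\mathrm{cost}_Y(b)\le\mathrm{OPT}_1(Y)+L\big(H\,r(Y)+1/\varepsilon\big),\tag{4}$$

$$\mathrm{cost}_Y(b)\le3\,\mathrm{OPT}_1(Y)+2\,\mathrm{cost}_Y(F)+L/\varepsilon.\tag{5}$$

*Proof.* For each $R\in\mathcal R$, let $f_R=\mathsf{Avg}_R(Y)$, replacing $\bot$ by $0$. For each pair $R,\rho\in\mathcal R$, use Theorem 3.3 to minimize $\mathrm{cost}_Y$ over $\mathbb B\cap\mathcal B(f_R,\rho)$. Use the exponential mechanism to select $b$ among the points of $F$, the points $f_R$, and these approximate minimizers.

Inequality (5) follows from Lemma 3.1(a) and (b), applied to the point of $F$ nearest to $\mu=\mu(Y)$.

For (4), write $m=|Y|$ and $r=r(Y)$. If $m<L/\varepsilon$, every center is good enough. Otherwise take $R\in\mathcal R$ with $20r\le R\le40r+1/(nd)$. By Lemma 3.1(c), we may apply Lemma 5.2 with $Y_0=Y\cap\mathcal B(\mu,10r)$. So $f_R$ satisfies (2).

If $m\le H$, then $f_R$ itself is good enough, by (3) and Lemma 3.1(a). If $m>H$, then some $\rho\in\mathcal R$ with $\rho\le L(r+1/(nd))$ has $\mu\in\mathcal B(f_R,\rho)$. For this pair, Theorem 3.3 gives excess cost at most $LH\rho\le L(Hr+1/\varepsilon)$. ∎

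The last routine produces a partition. It does not pay for the dimension, because it releases no center in $\mathbb R^d$.

**Lemma 5.5.** A polynomial-time private routine $\mathsf{Partition}$ splits $\mathbb B$ into $k$ cells such that w.h.p. the induced partition of $X$ has cost at most $O(\mathrm{OPT})+Lk/\varepsilon$. For every fixed $\alpha\in(0,1]$, a private routine with unbounded running time achieves cost $(1+\alpha)\mathrm{OPT}+Lk/\varepsilon$.

*Proof.* We construct a random map $\pi$ into dimension $O(\log(n/\beta))$. It is independent of the data and has $\pi(0)=0$. W.h.p., for all $x,y\in X\cup\{0\}$,

$$\tfrac12\|x-y\|^p-\tfrac1n\le\|\pi x-\pi y\|^2\le2\|x-y\|^p+\tfrac2n.\tag{6}$$

For $p=2$, we take a Johnson–Lindenstrauss map.

For $p=1$, first draw $M$ independent halfspaces $\{x:\langle u,x\rangle>t\}$, with $u$ uniform on the unit sphere and $t$ uniform in $[-1,1]$. Each separates $x$ from $y$ with probability $\kappa_d\|x-y\|$, where $\kappa_d=\Theta(d^{-1/2})$. Map $x$ to its vector of membership indicators minus that of the origin, divided by $\sqrt{\kappa_dM}$. For polynomial $M$, Hoeffding's inequality shows that the new squared distances equal the old distances up to $1/n$. Then apply a Johnson–Lindenstrauss map.

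Clip $\pi$ to the ball of radius $2$, which changes nothing when (6) holds. Run Theorem 3.4 on $\pi(X)$, and return the preimages of the Voronoi cells.

For both values of $p$,

$$\mathrm{OPT}_1(Y)\le\frac1{|Y|}\sum_{x,y\in Y}\|x-y\|^p\le2\,\mathrm{OPT}_1(Y).$$

By (6), the cost of any partition of $X$ therefore agrees with the $k$-means cost of its image, up to a constant factor and an additive $O(1)$. This proves the first claim.

For the second claim, let $\pi$ be a clipped Johnson–Lindenstrauss map with distortion $1+\alpha/10$ on $X\cup\{0\}$. Its dimension is $O(\alpha^{-2}\log(n/\beta))$. Kirszbraun's extension theorem, applied to $\pi|_X$ and to its inverse, shows that $\pi$ preserves $\mathrm{OPT}_1(Y)$ up to a factor $(1+\alpha/10)^p$ for every $Y\subseteq X$. Run the exponential mechanism for the $p$-th power cost on $\pi(X)$, over all $k$-tuples from a $(1/n)$-net of the ball of radius $2$. The logarithm of the number of tuples is at most $Lk$. Again return the preimages of the Voronoi cells. ∎

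### 5.2 The algorithm

> **Algorithm** `Radius-Adaptive-Clustering`
>
> 1. Let $F=\mathsf{Candidates}(X)$.
> 2. Run $\mathsf{Partition}$ to obtain parts $Y_1,\dots,Y_k$. Let $b_j=\mathsf{Center}(Y_j,F)$ and $B=(b_1,\dots,b_k)$.
> 3. Let $Z_j$ be the input points in the Voronoi cell of $b_j$, breaking ties by index. If $p=2$, keep only those within $\hat D_j/3$ of $b_j$, where $\hat D_j=\min_{l\ne j}\|b_j-b_l\|$. Let $b'_j=\mathsf{Center}(Z_j,F)$ and $B'=(b'_1,\dots,b'_k)$.
> 4. Choose between $B$ and $B'$ with the exponential mechanism.

After the budget is divided, the algorithm is $(\varepsilon,\delta)$-private on all inputs by composition. Step 3 is the Lloyd step of [1], with $\mathsf{Center}$ in place of its noisy estimates. The next lemma adapts the analysis in [1, Sections 4 and 5].

**Lemma 5.6.** Let $X$ be $\phi$-separated with $\mathrm{OPT}>0$. Suppose that $\mathrm{cost}_X(B)\le v\,\mathrm{OPT}$, where $v\ge1$ and $\gamma\ge1600v$. Then w.h.p.

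$$\mathrm{cost}_X(B')\le(1+O(v/\gamma))\mathrm{OPT}+L\Delta_1 .$$

*Proof.* Put $\eta=(4v/\gamma)^{1/p}\le1/20$. Lemmas 3.1(b) and 3.2 give $\mathrm{dist}(c_i,B)\le\eta D_i$. The balls $\mathcal B(c_i,\eta D_i)$ are disjoint, so after relabeling, $\|b_i-c_i\|\le\eta D_i$ for all $i$.

*Case $p=1$.* Let $x\in X_i\cap Z_j$ with $j\ne i$, and let $D=\|c_i-c_j\|\ge\max\{D_i,D_j\}$. Since $\|x-b_j\|\le\|x-b_i\|$, we have

$$\|x-c_j\|\le\|x-c_i\|+2\eta D .$$

Hence $D\le2\|x-c_i\|+2\eta D$, which gives $\|x-c_j\|\le(1+5\eta)\|x-c_i\|$. So the partition $Z_1,\dots,Z_k$ has cost at most $(1+5\eta)\mathrm{OPT}$. The claim follows from (4) and Lemma 5.1.

*Case $p=2$.* We have $0.9D_i\le\hat D_i\le1.1D_i$. So $\mathcal B(b_i,\hat D_i/3)$ contains $\mathcal B(c_i,D_i/4)$ and is contained in $\mathcal B(c_i,0.42D_i)$. Thus $Z_i\subseteq X_i$, and by Lemma 3.2,

$$|X_i\setminus Z_i|\le16\,\mathrm{OPT}/D_i^2\le16n_i/\gamma\le n_i/2 .$$

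Let $z_i$ be the mean of $Z_i$. Then $|Z_i|(z_i-c_i)=-\sum_{x\in X_i\setminus Z_i}(x-c_i)$. By Cauchy–Schwarz,

$$n_i\|z_i-c_i\|^2\le(64/\gamma)\,n_ir_i^2 .$$

Also $r(Z_i)^2\le2r_i^2$, so (4) and the equality in Lemma 3.1(a) give

$$n_i\|b'_i-z_i\|^2\le L(Hr_i+1/\varepsilon).$$

Finally, $\mathrm{cost}_X(B')\le\mathrm{OPT}+2\sum_in_i\big(\|z_i-c_i\|^2+\|b_i'-z_i\|^2\big)$. Lemma 5.1, applied to the optimal partition, completes the proof. ∎

**Theorem 5.7.** There is an absolute constant $a$ such that the following holds for $p\in\{1,2\}$. Algorithm `Radius-Adaptive-Clustering` is $(\varepsilon,\delta)$-private and runs in polynomial time. On a $\phi$-separated input, w.h.p. its output is a $(w,\tilde O(\Delta(\phi,w)))$-approximation for every $w\ge1+a\phi^p$.

With the second routine of Lemma 5.5, the same guarantee holds for every $w\ge1+\alpha$, for any fixed $\alpha\in(0,1]$.

*Proof.* Step 4 loses only $\tilde O(1/\varepsilon)$, so it suffices to show that $B$ or $B'$ is good. Let $S$ be the cost of the partition in Step 2. By Lemmas 5.3–5.5, we can fix a single value $L\ge1$ such that w.h.p.

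$$S\le O(\mathrm{OPT})+Lk/\varepsilon,\tag{7}$$

$$\mathrm{cost}_X(B)\le L\Big(\mathrm{OPT}+k/\varepsilon+\sum_i\min\{n_i,Hr_i\}\Big),\tag{8}$$

$$\mathrm{cost}_X(B)\le S+L\Big(k/\varepsilon+H\sum_jr(Y_j)\Big).\tag{9}$$

Here (8) comes from summing (5) over the parts, and (9) comes from summing (4).

*Small $w$.* We first prove the bound $(1+a\phi^p)\mathrm{OPT}+\tilde O(\Delta_1)$.

If $\mathrm{OPT}\le L\Delta_1$, then (8) and Lemma 5.1 for the optimal partition give $\mathrm{cost}_X(B)=\tilde O(\Delta_1)$.

If $\mathrm{OPT}>L\Delta_1$, then $S=O(\mathrm{OPT})$ by (7). So Lemma 5.1 applies to $Y_1,\dots,Y_k$, and (9) gives

$$\mathrm{cost}_X(B)\le S+O(L\Delta_1)\le v\,\mathrm{OPT}\tag{10}$$

for an absolute constant $v\ge1$. If $\gamma<1600v$, then $\phi^p$ is bounded below by a constant, and $v\le1+a\phi^p$ for a suitable $a$. Otherwise Lemma 5.6 applies, and $1/\gamma\le2\phi^p$.

With the second routine of Lemma 5.5, the first inequality in (10) directly gives $(1+\alpha)\mathrm{OPT}+\tilde O(\Delta_1)$.

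When $w\le2L(1+\gamma k)$ we have $\Delta_1=\tilde O(\Delta(\phi,w))$, so the theorem holds for these $w$.

*Large $w$.* Let $w>2L(1+\gamma k)$, and put $\theta=(2L/w)^{1/p}$. Considering the cases $r_i\le\theta$ and $r_i>\theta$ shows that $\min\{n_i,Hr_i\}\le H\theta+n_ir_i^p/\theta^p$. Then (8) gives

$$\mathrm{cost}_X(B)\le(L+w/2)\mathrm{OPT}+Lk/\varepsilon+LkH\theta .$$

Since $L\le w/2$ and $w+\gamma k\le2w$, this is at most $w\,\mathrm{OPT}+\tilde O(\Delta(\phi,w))$. ∎

## 6 A Lower Bound on the Ratio in the Local Model

In the local model, each of $n$ users holds one point and has private coins. The users and a server exchange finite messages for any number of rounds, and the output is determined by the transcript. The protocol is $(\varepsilon,\delta)$-locally private if the transcript is $(\varepsilon,\delta)$-private with respect to each user's point. This is implied by the definition used in [1].

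**Theorem 6.1.** There is an absolute constant $c>0$ such that the following holds for all large $n$, all $d>\lceil100\ln n\rceil$, and all $\phi\in[n^{-1/10},1]$. No $(1,\frac1{10n})$-locally private protocol returns, with probability at least $1/2$ on every $\phi$-separated input, a

$$\Big(1+\frac{c\,\phi^2}{\log^3n},\ \frac{c\,\phi^4n}{\log^4n}\Big)\text{-approximation for 2-means.}$$

The hard instances have two heavy points and a light cloud on the hyperplane that bisects them. The best clustering cuts the cloud along a hidden direction.

Let $s=\lceil100\ln n\rceil$, $\rho=\phi^2/(10s)$ and $\Gamma=\rho^2/(2s)$. Define a distribution $P_0$ on $\mathbb R\times\mathbb R^s$ as follows.

- With probability $1-\rho$, output one of the two atoms $(\pm\frac12,0)$ uniformly at random.
- With probability $\rho$, output $(0,g)$ with $g\sim\mathcal N(0,I_s)$.

For a unit vector $u\in\mathbb R^s$, let $\psi_u$ vanish on the atoms, and let

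$$\psi_u(0,g)=\tfrac12\big(e^{-s/2}-\cos(\sqrt s\,\langle u,g\rangle)\big).$$

Then $|\psi_u|\le1$ and $\mathbb E_{P_0}\psi_u=0$. Let $P_u$ have density $1+\psi_u$ with respect to $P_0$. Write $\mathrm{cost}_P(C)=\mathbb E_P\,\mathrm{dist}(x,C)^2$, and let $V=\inf_{|C|\le2}\mathrm{cost}_{P_0}(C)$.

**Lemma 6.2.** Let $\kappa=\sqrt{2/\pi}$ and $z=(\frac{1-\rho}2,\rho\kappa u)$. For large $n$, $\mathrm{cost}_{P_u}(\{z,-z\})\le V-\Gamma$.

*Proof.* We first show that

$$V\ge\mathbb E_{P_0}\|x\|^2-\|z\|^2.\tag{11}$$

The distribution $P_0$ has mean zero. So a partition $(S,S^c)$ with $\sigma=P_0(S)\in(0,1)$ has cost $\mathbb E\|x\|^2-\|\mathbb E[x1_S]\|^2/(\sigma(1-\sigma))$. It therefore suffices to prove $\|\mathbb E[x1_S]\|^2\le\|z\|^2\sigma(1-\sigma)$.

Let $A=\{g:(0,g)\in S\}$ have Gaussian measure $\zeta=\Phi(t)$, where $\Phi$ is the standard normal distribution function. Among sets of measure $\zeta$, halfspaces maximize $\|\mathbb E[g1_A]\|$. Hence

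$$\|\mathbb E[g1_A]\|^2\le\kappa^2e^{-t^2}/4\le\kappa^2\zeta(1-\zeta).$$

The last step is the inequality $(2\zeta-1)^2\le1-e^{-t^2}$, which compares the Gaussian measures of a square and its circumscribed disc.

Suppose $S$ contains exactly one atom, and write $\zeta=\frac12+\tau$. Then $\sigma=\frac12+\rho\tau$. Since $\|z\|\le\kappa$,

$$\|\mathbb E[x1_S]\|^2\le\|z\|^2/4-\rho^2\kappa^2\tau^2\le\|z\|^2\big(\tfrac14-\rho^2\tau^2\big)=\|z\|^2\sigma(1-\sigma).$$

Otherwise, by passing to $S^c$, we may assume that $S$ contains no atom. Then $\sigma=\rho\zeta$, and

$$\|\mathbb E[x1_S]\|^2\le\rho^2\kappa^2\zeta(1-\zeta)\le\rho\kappa^2\sigma(1-\sigma)\le\|z\|^2\sigma(1-\sigma).$$

This proves (11).

For any $P$, $\mathrm{cost}_P(\{\pm z\})=\mathbb E_P\|x\|^2-2\,\mathbb E_P|\langle x,z\rangle|+\|z\|^2$. Under $P_0$ we have $\mathbb E|\langle x,z\rangle|=\|z\|^2$, so this cost equals the right side of (11).

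Now pass from $P_0$ to $P_u$. The term $\mathbb E\|x\|^2$ increases by $\rho se^{-s/2}/2=o(\Gamma)$. For $t\sim\mathcal N(0,1)$, three integrations by parts give

$$\mathbb E\big[|t|\cos(\sqrt s\,t)\big]=\kappa\int_0^\infty te^{-t^2/2}\cos(\sqrt s\,t)\,dt=-\kappa/s+O(s^{-3/2}).$$

So $2\,\mathbb E|\langle x,z\rangle|$ increases by $(1+o(1))\rho^2\kappa^2/s$. Since $\kappa^2>1/2$, the lemma follows. ∎

Fix a set $U$ of $n^4$ unit vectors with $|\langle u,u'\rangle|\le1/2$ for distinct $u,u'\in U$. A random set has this property with positive probability, because each pair violates it with probability at most $2e^{-s/8}$. For distinct $u,u'\in U$, the inner product in $L^2(P_0)$ is

$$\langle\psi_u,\psi_{u'}\rangle=\tfrac\rho4\Big(\tfrac12e^{-s\|u-u'\|^2/2}+\tfrac12e^{-s\|u+u'\|^2/2}-e^{-s}\Big).$$

Its absolute value is at most $e^{-s/2}\le n^{-50}$. So the Gram matrix of the $\psi_u$ has operator norm at most $2$. For $u$ uniform in $U$ and any $h\in L^2(P_0)$, it follows that

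$$\mathbb E_u|\langle h,\psi_u\rangle|\le2\|h\|_2/n^2.\tag{12}$$

Each user draws an independent sample $x$ and enters the protocol with $x/(2\sqrt s)$, projected onto $\mathbb B$. Let $Q_0$ and $Q_u$ be the laws of the transcript when the samples come from $P_0$ and from $P_u$.

**Lemma 6.3.** For a $(1,\frac1{10n})$-locally private protocol, $\mathbb E_u\mathrm{TV}(Q_0,Q_u)\le\frac1{20}+\frac en$.

*Proof.* Let $Q_{u,i}$ be the law of the transcript when user $i$ samples from $P_u$ and all other users sample from $P_0$. The probability of a transcript is a product of factors, each depending on at most one user's input. Therefore $Q_u/Q_0=\prod_i(Q_{u,i}/Q_0)$. Nonnegative numbers $a_i$ satisfy $1-\prod_ia_i\le\sum_i(1-a_i)_+$, so

$$\mathrm{TV}(Q_0,Q_u)\le\sum_i\mathrm{TV}(Q_0,Q_{u,i}).$$

Fix $i$. Let $Q(T\mid x)$ be the probability of transcript $T$ when user $i$ has sample $x$ and the others sample from $P_0$. Put $\delta=1/(10n)$. By privacy, $\sum_T(Q(T\mid x)-eQ_0(T))_+\le\delta$ for every $x$.

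For $T$ with $Q_0(T)>0$, define $h_T(x)=\min\{Q(T\mid x)/Q_0(T),\,e\}$. We have $Q_{u,i}(T)-Q_0(T)=\mathbb E_{x\sim P_0}[\psi_u(x)Q(T\mid x)]$ and $|\psi_u|\le1$. Hence

$$2\,\mathrm{TV}(Q_0,Q_{u,i})\le\delta+\sum_TQ_0(T)\,|\langle h_T,\psi_u\rangle| .$$

By (12), the right side has expectation at most $\delta+2e/n^2$. Summing over $i$ completes the proof. ∎

*Proof of Theorem 6.1.* Suppose such a protocol exists. We work in the original scale, in which costs are larger by a factor $4s$. We may project the output centers onto the ball of radius $2\sqrt s$ in $\mathbb R\times\mathbb R^s$.

Let $X$ consist of $n$ samples from $P_u$. A sample leaves this ball with probability at most $2e^{-s/2}$. So with probability $1-o(1)$ no sample is clipped, and clipping changes expected costs by only $O(se^{-s/4})$. Apply Hoeffding's inequality over a $(1/n)$-net of the ball. With probability $1-o(1)$, all sets $C$ of at most two centers in the ball satisfy

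$$|\mathrm{cost}_X(C)/n-\mathrm{cost}_{P_u}(C)|=O\big(s\sqrt{s\ln n/n}\big)=o(\Gamma).$$

The last step uses $\Gamma=\phi^4/(200s^3)\ge n^{-0.4}/(200s^3)$.

Placing centers at the two atoms shows that $V\le\rho(s+\frac14)\le\phi^2/8$. By Lemma 6.2,

$$\mathrm{OPT}_2(X)/n\le V-\Gamma+o(\Gamma)\le\phi^2/8 .$$

The atoms alone give $\mathrm{OPT}_1(X)/n\ge(1-\rho)/4-o(1)\ge1/5$. So $X$ is $\phi$-separated.

For small $c$, the protocol's ratio is at most $1+\Gamma/\phi^2$, and its rescaled additive error is at most $\Gamma n/8$. Thus, under $Q_u$, with probability at least $1/2-o(1)$ the output satisfies

$$\mathrm{cost}_{P_u}(C)\le V-\Gamma/2.\tag{13}$$

Now fix any $C$ in the ball, and let $h(x)=\mathrm{dist}(x,C)^2$. Then $\|h\|_2=O(s)$, and

$$\mathrm{cost}_{P_u}(C)=\mathrm{cost}_{P_0}(C)+\langle h,\psi_u\rangle\ge V+\langle h,\psi_u\rangle .$$

By (12) and Markov's inequality, (13) holds for at most an $O(s/(n^2\Gamma))=o(1)$ fraction of $u\in U$.

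Under $Q_0$ the output is independent of $u$, so (13) has probability $o(1)$ on average over $u$. By Lemma 6.3, its average probability under $Q_u$ is then at most $1/20+o(1)$. This contradicts the lower bound $1/2-o(1)$. ∎

## 7 Discussion and Open Problems

Theorems 4.2 and 5.7 determine the additive error on separated instances up to polylogarithmic factors, for $d\gtrsim\log k$ and $\delta\le\varepsilon/\sqrt d$. The formula for $\Delta$ has a simple reading: separation reduces the additive error exactly as much as allowing ratio $\gamma k$ would, while the actual ratio stays close to $1$. Approximate privacy is essential for this. With $\delta=0$, additive error $\Omega(kd/\varepsilon)$ is necessary even on instances of cost zero [7, Theorem 1.3].

Three questions remain. First, our lower bound has no logarithmic factors, while our upper bound has several, and we do not know which of them are needed. Second, in the local model there is a gap of $\log^3n$ between the $\phi^2$ term in [1] and the one in Theorem 6.1. Third, Theorem 6.1 concerns only $k$-means, and we leave open whether $1+\tilde\Theta(\phi)$ is the corresponding threshold for locally private $k$-median.
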